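# Model averaging for neural SDEs: sharp size bounds for calibration to call prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian calibration returns a mixture of neural SDEs. We determine, up to logarithmic factors, how large the networks in such a mixture have to be. The target is a strictly arbitrage-free call surface on a compact window, of Hölder order $1+\alpha/2$ in maturity and $2+\alpha$ in strike. The models use tanh networks of polylogarithmic depth with quasi-polynomially bounded weights, and a non-degenerate volatility factor. For price error $\delta$, the worst-case number of weights is $\delta^{-3/(2+\alpha)}$ for a single model. For the average over a suitably chosen mixture it is $\delta^{-(3-2\alpha)_+/(2+\alpha)}$ per component. Thus polylogarithmic size is enough exactly when $\alpha\ge 3/2$. If the Dupire volatility satisfies Barron's condition locally in both variables, the sharp exponent is $6/11$ for a single model and $0$ for a mixture. The lower bound for mixtures is caused by the absence of arbitrage in each component.

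**Keywords:** model calibration · neural SDE · model averaging · Barron class · lower bounds

## 1 Introduction

A neural SDE is calibrated by choosing its weights so that it reproduces quoted option prices. Cuchiero, Flonner and Kurt [4] replace this choice by a posterior distribution on the weights. The outcome is a mixture of arbitrage-free models, whose spread gives bounds on prices. They support the model class by a Barron-type theorem [4, Theorem 2.1 and Remark 2.2], in which order $\varepsilon^{-2}$ neurons give a mean square path error $\varepsilon$. For a price error $\delta$ this means order $\delta^{-4}$ neurons.

That theorem concerns one model, whereas the method produces a mixture. We ask how small the networks can be if the *average* price has to be within $\delta$ of the market, while each component only has to be within $w\ge\delta$. For strictly arbitrage-free surfaces of smoothness $\alpha$, on a compact window and for the networks of Section 2, the answer is

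$$N_\alpha(\delta,w)=w^{-\frac{3}{2+\alpha}}+\delta^{-\frac{3-2\alpha}{2+\alpha}} \tag{1}$$

weights, up to powers of $\log(1/\delta)$. The choice $w=\delta$ corresponds to a single model. For $\alpha=1$, for instance, averaging lowers the size from $\delta^{-1}$ to $\delta^{-1/3}$. For $\alpha\ge3/2$ it lowers the size from a power of $1/\delta$ to a power of its logarithm.

The gain comes from the fact that Barron's random sampling of Fourier modes is unbiased. If the sampling is applied to prices, averaging removes the sampling error. One then needs only enough modes to keep each sample free of arbitrage. Our lower bound shows that no other construction is cheaper. For $\alpha<3/2$ it exhibits a static portfolio of calls that every smaller neural SDE underprices.

Our setting differs from that of [4, Theorem 2.1] in three respects. We measure errors in call prices, we assume regularity in maturity, and our upper bounds use deep networks, as the experiments in [4] do. The lower bounds cover one hidden layer as well. The upper bounds construct a distribution on the weights, and we do not claim that it is the posterior for the prior and likelihood of [4].

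### 1.1 Relation to the literature

Calibration of neural SDEs was developed in [5, 11]. Pathwise approximation theorems are given in [4] and by Kwossek, Prömel and Teichmann [15]. Piatti, Iannucci and Cass [16] prove density of the terminal laws for a structured architecture. Mixtures of lognormal laws are a classical way to fit smiles [2]. Recent arbitrage-free representations of whole surfaces include [3], which uses convex combinations of Black–Scholes prices, and the universal operator architecture [13]. We know of no earlier matching bounds for the components of a mixture in terms of the smoothness of the market.

Several tools are borrowed. The sampling argument is due to Maurey [17] and Barron [1], and its use on dyadic blocks is familiar from sparse trigonometric approximation, see [7]. The threshold $3/2$ is the parabolic analogue of the one in Bernstein's theorem on absolutely convergent Fourier series [19]. The network constructions follow [6, 9]. The first term of (1) is the usual entropy exponent of Kolmogorov and Tikhomirov [12]. The main new point is the second term, with matching upper and lower bounds.

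Section 2 states the results. Section 3 constructs the mixtures, Section 4 proves the lower bound and Section 5 treats Barron's class. Sections 6 and 7 contain modifications and a conclusion. The network constructions and a stability estimate are in the appendices.

## 2 Mixtures of neural SDEs

We use the model of [4] with zero interest rate and $S_0=1$:

$$dS_t=\sigma(t,S_t,V_t)S_t\,dW^1_t,\qquad dV_t=b^V(t,V_t)\,dt+\sigma^V(t,V_t)\,dW^2_t. \tag{2}$$

The Brownian motions have a constant correlation $\rho\in[-1,1]$. For integers $P,D\ge1$, let $\mathcal N(P,D)$ be the set of such models $\theta$ in which

- $\sigma,b^V,\sigma^V$ are feedforward networks with at most $D$ layers, namely one or more hidden tanh layers and an affine output layer;
- there are at most $P$ non-zero weights and biases in total;
- all weights and biases, and $V_0$, have modulus at most $e^D$, and $\sigma^V\ge e^{-D}$.

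The coefficients are bounded and Lipschitz, so (2) is well posed and $S$ is a martingale. We write $C^\theta(T,K)=\mathbb E(S_T-K)^+$. Local volatility models are included by taking $b^V=0$, $\sigma^V=1$ and $\sigma$ independent of $V$.

A *call surface* is a continuous function $C(T,K)=\int(x-K)^+\mu_T(dx)$ of $T,K\ge0$ that is non-decreasing in $T$. Here the $\mu_T$ are probability measures on $[0,\infty)$ with mean one, and $\mu_0$ is the point mass at one. The surface is *regular*, or strictly arbitrage-free, if $C_T,C_K,C_{KK}$ are continuous and $C_T,C_{KK}>0$ on $(0,\infty)^2$. Its Dupire volatility is then

$$\sigma_C=\big(2C_T/(K^2C_{KK})\big)^{1/2}.$$

A regular surface has *smoothness* $\alpha>0$ if it is of Hölder class $1+\alpha/2$ in $T$ and $2+\alpha$ in $K$, uniformly on compact subsets of $(0,\infty)^2$. An integer order means that many bounded derivatives. A regular surface is of *Barron type* if

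$$\int_{\mathbb R^2}(1+|\omega|)\,|\widehat{\psi\sigma_C}(\omega)|\,d\omega<\infty\qquad\text{for all }\psi\in C_c^\infty((0,\infty)^2).$$

### 2.1 Approximation capacity of mixtures

Fix a compact rectangle $Q\subset(0,\infty)^2$ of maturities and strikes with non-empty interior. Let $\|\cdot\|_Q$ be the supremum norm on $Q$. For $0<\delta\le w\le1$, a probability measure $\Pi$ on $\mathcal N(P,D)$ is a *$(\delta,w)$-calibration* of $C$ if

$$\Big\|\int C^\theta\,\Pi(d\theta)-C\Big\|_Q\le\delta,\qquad \|C^\theta-C\|_Q\le w\quad\text{for $\Pi$-almost all }\theta .$$

For $w=1$ the second condition is void. Throughout, $\ell=\log(1/\delta)$. Constants in $\lesssim$ and $O(\cdot)$, and the meaning of "small $\delta$", may depend on $C,Q,\alpha$ but not on $\delta,w,P,D$.

**Theorem 2.1 (Calibration by averaging).** *Let $C$ have smoothness $\alpha>0$. For all small $\delta$ and all $w\in[\delta,1]$, it has a $(\delta,w)$-calibration supported on finitely many local volatility models in $\mathcal N(P,D)$, with*
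$$P\lesssim \ell^{8}N_\alpha(\delta,w),\qquad D\lesssim\ell^3 .$$

**Theorem 2.2 (Lower bound).** *For every $\alpha>0$ there is a surface $C$ of smoothness $\alpha$, equal to a Black–Scholes surface outside $Q$, with the following property. For all small $\delta$ and all $w\in[\delta,1]$, every $(\delta,w)$-calibration of $C$ on $\mathcal N(P,D)$ satisfies*
$$PD^2\gtrsim \ell^{-9}N_\alpha(\delta,w).$$

**Theorem 2.3 (Barron's class).** *Theorems 2.1 and 2.2 hold with "smoothness $\alpha$" replaced by "Barron type" and $N_\alpha(\delta,w)$ replaced by $w^{-6/11}$.*

**Remark 2.4.** Let $\alpha<3/2$, let $D$ be polylogarithmic and ignore logarithms. With $P$ weights, the narrowest price band that can be guaranteed has width $P^{-(2+\alpha)/3}$. The best error of the average is $P^{-(2+\alpha)/(3-2\alpha)}$. One mixture attains both. The information that no longer fits into the networks is carried by $\Pi$.

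## 3 Calibration by unbiased sampling

Let $C$ have smoothness $\alpha$. Fix $\chi\in C_c^\infty((0,\infty)^2)$ with $\chi=1$ on $Q$, and a horizon $\bar T$ beyond its support. Put
$$\|f\|_*=\|f\|_\infty+\|f_T\|_\infty+\|f_K\|_\infty+\|f_{KK}\|_\infty .$$

### 3.1 Localization

**Lemma 3.1.** *There are a Black–Scholes surface $B$ and a function $u$, with $u-\chi C\in C_c^\infty((0,\infty)^2)$, such that $B+u=C$ on $Q$ and*
$$(B+u)_T>0,\qquad (B+u)_{KK}>0\qquad\text{on }(0,\bar T]\times(0,\infty). \tag{3}$$

*Proof.* Since $C_T>0$, we have $C>(1-K)^+$ on the support of $\chi$. Choose the volatility $\sigma_0$ of $B$ so small that $C>B$ there, and then $\kappa>0$ with $C-B\ge2\kappa$ there. Let $\Psi$ be smooth and convex, with $\Psi(y)=0$ for $y\le\kappa/2$ and $\Psi(y)=y-\kappa$ for $y\ge3\kappa/2$. Let $\zeta(T)$ be smooth, equal to one up to $\bar T$ and to zero after $\bar T+1$. Set
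$$u^0=\zeta\,\Psi(C-B)+\kappa\chi .$$

For $T\le\bar T+1$, the time value $C(T,K)-(1-K)^+$ is at most $\min\{C(T,1),K,C(\bar T+1,K)\}$. Hence $u^0$ has compact support in $(0,\infty)^2$. Since $0\le\Psi'\le1$ and $\Psi''\ge0$, for $T\le\bar T$ we have
$$(B+u^0)_T\ge\min(B_T,C_T)+\kappa\chi_T,\qquad (B+u^0)_{KK}\ge\min(B_{KK},C_{KK})+\kappa\chi_{KK}.$$
Both are positive if $\kappa$ is small.

Let $u^1$ be a mollification of $u^0$ and put $u=\chi u^0+(1-\chi)u^1$. The difference $u-u^0$ is supported in a fixed compact set and can be made arbitrarily small in $\|\cdot\|_*$. This gives (3). On the support of $\chi$ we have $u^0=C-B-\kappa+\kappa\chi$, which gives the other claims. ∎

### 3.2 Sampling Fourier modes

Choose a compact rectangle $Q_1\subset(0,\infty)^2$ whose interior contains the supports of $\chi$ and $u$. Identify it with the torus through affine coordinates $x=(x_1(T),x_2(K))$. For $k\in\mathbb Z^2$ put
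$$\langle k\rangle=\max(1,|k_1|^{1/2},|k_2|).$$
There are $O(\mu^3)$ indices with $\langle k\rangle\le\mu$.

We recall the properties of the de la Vallée Poussin operator of order $N$ [19, Chapter III]. It multiplies Fourier coefficients by numbers in $[0,1]$ that vanish beyond $2N$, and it has norm at most $3$ on continuous functions. It converges uniformly on every continuous function, with error $O(N^{-s})$ on the Hölder class $s$.

Apply it with order $\Lambda^2$ in $T$ and order $\Lambda$ in $K$. The result $u_\Lambda$ has spectrum in $\{\langle k\rangle\le2\Lambda\}$, and
$$\|u-u_\Lambda\|_\infty\lesssim\Lambda^{-2-\alpha},\qquad \|u-u_\Lambda\|_*\to0\quad(\Lambda\to\infty). \tag{4}$$
Parseval's identity and the Cauchy–Schwarz inequality then give
$$\sum_{\mu\le\langle k\rangle<2\mu}|\hat u(k)|\lesssim\mu^{3/2}\mu^{-2-\alpha}=\mu^{-1/2-\alpha},\qquad\mu\ge1. \tag{5}$$
From now on, $\Lambda$ is an integer of order $\delta^{-1/(2+\alpha)}$ with $\|u-u_\Lambda\|_\infty\le\delta/4$.

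**Proposition 3.2.** *Suppose that $n\in[1,\delta^{-2}]$ and $I\subset\mathbb Z^2$ satisfy*
$$\#I\lesssim n,\qquad \sum_{k\notin I}|\hat u(k)|\lesssim w\sqrt n,\qquad \sum_{\langle k\rangle\le2\Lambda}\langle k\rangle^2|\hat u(k)|\lesssim\ell\sqrt n. \tag{6}$$
*For small $\delta$, there is then a $(\delta,w)$-calibration of $C$ by finitely many local volatility models, with $P\lesssim n\ell^8$ and $D\lesssim\ell^3$.*

*Proof.* Write $u_\Lambda=\sum_k a_k\cos(k\cdot x+\varphi_k)$ with $0\le a_k\le|\hat u(k)|$. Keep the terms with $k\in I$. Split the others into $O(\ell)$ blocks $\mu\le\langle k\rangle<2\mu$, where $\mu$ is dyadic. Let $A_\mu$ be the sum of the $a_k$ in a block, and discard the blocks with $A_\mu=0$.

In each block draw $m=\lceil n\ell^4\rceil$ independent indices $k^1,\dots,k^m$ with probabilities $a_k/A_\mu$. Replace the block by
$$\frac{A_\mu}{m}\sum_{i=1}^m\cos(k^i\cdot x+\varphi_{k^i}).$$
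The resulting random function $q$ takes finitely many values and has $O(n\ell^5)$ terms. It satisfies $\mathbb Eq=u_\Lambda$, and $\|q\|_\infty\lesssim1$ by (5).

Let $e_\mu$ be the error made in one block. At a fixed point it is an average of $m$ independent centred variables bounded by $2A_\mu$. The same holds for the three derivatives in $\|\cdot\|_*$, with bound $O(\mu^2A_\mu)$. By Bernstein's inequality for derivatives, there is a grid of $O(\Lambda^3)$ points on which each of these trigonometric polynomials attains at least half its supremum norm. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta^2$, all blocks satisfy
$$\|e_\mu\|_\infty\lesssim A_\mu\sqrt{\ell/m},\qquad\|e_\mu\|_*\lesssim\mu^2A_\mu\sqrt{\ell/m}.$$
On this event, summing over the blocks and using (6) yields
$$\|q-u_\Lambda\|_\infty\lesssim w\ell^{-3/2},\qquad\|q-u_\Lambda\|_*\lesssim\ell^{-1/2}.$$

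Condition on this event, which changes $\mathbb Eq$ by $O(\delta^2)$. For small $\delta$, the conditioned law satisfies
$$\|\mathbb Eq-u\|_\infty\le\delta/2,\qquad\|q-u\|_\infty\le w/2.$$
By (4), $\|q-u\|_*$ also tends to zero with $\delta$, uniformly over the values of $q$. Lemma A.1 therefore assigns to each value of $q$ a local volatility model $\theta(q)$ of the stated size with $\|C^{\theta(q)}-B-q\|_Q\le\delta/2$. Since $C=B+u$ on $Q$, the law of $\theta(q)$ is a $(\delta,w)$-calibration. ∎

*Proof of Theorem 2.1.* Take $n=N_\alpha(\delta,w)$ and $I=\{k:\langle k\rangle<n^{1/3}\}$. By (5),
$$\sum_{k\notin I}|\hat u(k)|\lesssim n^{-(2+\alpha)/3}\sqrt n\le w\sqrt n,\qquad \sum_{\langle k\rangle\le2\Lambda}\langle k\rangle^2|\hat u(k)|\lesssim\ell\max(1,\Lambda^{3/2-\alpha})\lesssim\ell\sqrt n .$$
So Proposition 3.2 applies. ∎

## 4 A static portfolio that small models underprice

By (5), the Fourier series of $u$ converges absolutely for every $\alpha>0$. On $Q$, the surface $C$ is therefore exactly an average of functions of the form "$B$ plus one cosine". These functions need not be call surfaces. A lower bound for mixtures must use the absence of arbitrage, and it enters through the next lemma. The lemma quantifies the classical fact that Gini's mean difference increases in convex order.

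**Lemma 4.1.** *Let $c$ be any call surface, let $T_0<\dots<T_n$, and put $d_j=c(T_j,\cdot)-c(T_{j-1},\cdot)$. Then*
$$\sum_{j=1}^n\int_0^\infty d_j'(K)^2\,dK\le1 .$$

*Proof.* Let $F_j$ be the distribution function of $\mu_{T_j}$, and put $G_j=\int_0^\infty F_j(1-F_j)\,dK\in[0,1]$. We have $d_j'=F_j-F_{j-1}$ almost everywhere, $d_j\ge0$ and $d_j(0)=d_j(\infty)=0$. By Fubini's theorem,
$$G_j-G_{j-1}=\int d_j'\,\big(d_j'+2(1-F_j)-1\big)\,dK=\int (d_j')^2\,dK+2\int d_j\,d\mu_{T_j}.$$
The last term is non-negative. Summing over $j$ proves the claim. ∎

*Proof of Theorem 2.2.* We construct a random surface and show that it has the property almost surely.

**The surface.** Fix a Black–Scholes surface $B$ with volatility $\sigma_0>0$, and $\beta\in C_c^\infty((0,1)^2)$ with $\beta(\frac12,\frac12)=1$. For each large integer $m$ put $h=2^{-m}$. Place in $Q$ a grid of $J\asymp h^{-3}$ cells
$$z=[T_z,T_z+h^2]\times[K_z,K_z+h],$$
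and let $\beta_{m,z}$ be $\beta$ rescaled to $z$. With independent uniform signs $\xi_{m,z}$, define
$$\epsilon_m=\kappa m^{-2}h^{2+\alpha},\qquad u_m=\epsilon_m\sum_z\xi_{m,z}\beta_{m,z},\qquad C=B+\sum_m u_m. \tag{7}$$
The norm $\|u_m\|_*$ is $O(\kappa m^{-2})$. So are the Hölder norms of $u_m$ of order $1+\alpha/2$ in $T$ and $2+\alpha$ in $K$. For a small fixed $\kappa>0$, both $C$ and $C-u_m$ are therefore regular call surfaces of smoothness $\alpha$, whatever the signs.

For $1\le y\le h^{-3}$, consider the surfaces of all models in all classes $\mathcal N(P,D)$ with $PD^2\le y$. By Lemma B.2 they have a deterministic $\epsilon_m/16$-net $\mathcal G_m(y)$ in $\|\cdot\|_Q$, consisting of call surfaces, with
$$\log\#\mathcal G_m(y)\lesssim my. \tag{8}$$

**Single models.** Fix the signs at all levels other than $m$. Two different sign patterns at level $m$ give surfaces at distance at least $2\epsilon_m$. For a fixed function $c$ we thus have $\mathbb P(\|C-c\|_Q<\epsilon_m)\le2^{-J}$. By (8), $\#\mathcal G_m(m^{-2}h^{-3})\le2^{J/2}$ for large $m$. The Borel–Cantelli lemma shows that almost surely, for all large $m$,
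$$\|C^\theta-C\|_Q\ge\epsilon_m/16\quad\text{for all }\theta\in\mathcal N(P,D)\text{ with }PD^2\le m^{-2}h^{-3}. \tag{9}$$

**Averages.** Let $\alpha<3/2$. To each cell attach the calendar spread of call spreads
$$L_z(c)=c(T_z+\tfrac{h^2}2,K_z+\tfrac h2)-c(T_z+\tfrac{h^2}2,K_z)-c(T_z,K_z+\tfrac h2)+c(T_z,K_z).$$
This is the integral of one of the functions $d_j'$ of Lemma 4.1 over an interval of length $h/2$. By that lemma and the Cauchy–Schwarz inequality,
$$\sum_zL_z(c)^2\le h\qquad\text{for every call surface }c. \tag{10}$$

Consider the portfolio
$$\Phi_m(c)=\frac1J\sum_z\xi_{m,z}L_z(c).$$
It is linear in $c$, and it satisfies $|\Phi_m(c)|\le4\|c\|_Q$ and $\Phi_m(u_m)=\epsilon_m$. If a call surface $c$ is independent of the signs at level $m$, then (10) and Hoeffding's inequality give
$$\mathbb P\big(|\Phi_m(c)|>\epsilon_m/4\big)\le2\exp\Big(-\frac{J^2\epsilon_m^2}{32h}\Big)\le2\exp\big(-c_1m^{-4}h^{2\alpha-3}\big)$$
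with a constant $c_1>0$.

Apply this to $C-u_m$ and to all elements of $\mathcal G_m(m^{-6}h^{2\alpha-3})$. By (8), the total failure probability is summable in $m$. Almost surely, for all large $m$, we therefore have
$$\Phi_m(C)\ge\tfrac34\epsilon_m,\qquad\Phi_m(C^\theta)\le\tfrac14\epsilon_m+4\cdot\tfrac1{16}\epsilon_m=\tfrac12\epsilon_m$$
for all $\theta\in\mathcal N(P,D)$ with $PD^2\le m^{-6}h^{2\alpha-3}$. The second inequality passes to averages. Hence every $\Pi$ on such a class satisfies
$$\Big\|\int C^\theta\,\Pi(d\theta)-C\Big\|_Q\ge\epsilon_m/16. \tag{11}$$

**Choice of the level.** Fix signs for which (9), and (11) if $\alpha<3/2$, hold for all large $m$. Given a small $\epsilon$, take the largest $m$ with $\epsilon_m>16\epsilon$. Then $m\lesssim\log(1/\epsilon)$ and $h^{2+\alpha}\lesssim m^2\epsilon$. Using (9) with $\epsilon=w$ and (11) with $\epsilon=\delta$, we find that a $(\delta,w)$-calibration requires
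$$PD^2\gtrsim\ell^{-5}w^{-3/(2+\alpha)},\qquad PD^2\gtrsim\ell^{-9}\delta^{-(3-2\alpha)/(2+\alpha)}.$$
If $w$ is not small, or if $\alpha\ge3/2$, the corresponding inequality follows from $PD^2\ge1$. ∎

## 5 Local volatilities in Barron's class

Let $\mathcal A$ be the Banach algebra of functions $f=\int e^{i\omega\cdot z}\hat f(\omega)\,d\omega$ on $\mathbb R^2$, with norm $\|\hat f\|_{L^1}$. Let $\mathcal A_{\rm loc}$ be its local version on $(0,\infty)^2$. A function supported in the interior of a rectangle belongs to $\mathcal A$ exactly when its Fourier series on that rectangle converges absolutely.

We use interior Schauder regularity in the following form [10, Chapter 3]. If $y_T=ay_{KK}$ classically and $a>0$ is locally Lipschitz, then $y$ is locally of Hölder class $1+\alpha/2$ in $T$ and $2+\alpha$ in $K$, for every $\alpha\in(0,1)$.

**Lemma 5.1.** *A surface $C$ of Barron type has smoothness $3/4$, and the function $u$ of Lemma 3.1 satisfies*
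$$\sum_kW(k)|\hat u(k)|<\infty,\qquad W(k)=(1+|k_1|+|k_2|)\langle k\rangle^2 .$$

*Proof.* We have $C_T=aC_{KK}$, where $a=K^2\sigma_C^2/2$ is positive and $a,\nabla a\in\mathcal A_{\rm loc}$. In particular $a$ is locally Lipschitz, so $C$ has smoothness $3/4$. Estimate (5) applies to every smooth localization of $C$ and gives $C,C_K\in\mathcal A_{\rm loc}$.

*Claim.* Suppose that $y,y_T,y_K,y_{KK}$ are continuous and that $y$, $y_K$ and $g=y_T-ay_{KK}$ lie in $\mathcal A_{\rm loc}$. Then $y_T,y_{KK}\in\mathcal A_{\rm loc}$, with local norms controlled by those of $y,y_K,g$.

Fix a point $z_0$ and put $a_0=a(z_0)$. Let $\psi_0$ be a test function equal to one near the origin, and set $e=(a-a_0)\psi_0((\cdot-z_0)/r)$. We have
$$\big\|(e^{i\omega\cdot(\cdot-z_0)}-1)\,\psi_0((\cdot-z_0)/r)\big\|_{\mathcal A}\le r|\omega|\,\|\nabla\hat\psi_0\|_{L^1}.$$
Hence $\|e\|_{\mathcal A}=O(r)$, and we fix $r$ with $\|e\|_{\mathcal A}\le a_0/2$. Let $\psi$ be a test function equal to one near $z_0$ and supported where $e=a-a_0$. Then $Y=\psi y$ solves
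$$Y+Y_T-a_0Y_{KK}=eY_{KK}+f,\qquad f=\psi(y+g)+\psi_Ty-a(2\psi_Ky_K+\psi_{KK}y).$$
Thus $Y_{KK}$ is a fixed point of $X\mapsto\mathsf M(eX+f)$. Here $\mathsf M$ is the Fourier multiplier $-\omega_2^2/(1+i\omega_1+a_0\omega_2^2)$, whose modulus is at most $1/a_0$. The map is a contraction both on $L^2$ and on $L^2\cap\mathcal A$, so the two fixed points coincide. It follows that $\|Y_{KK}\|_{\mathcal A}\le2\|f\|_{\mathcal A}/a_0$. Since $y_T=ay_{KK}+g$, the claim is proved.

Taking $y=C$ gives $C_T,C_{KK}\in\mathcal A_{\rm loc}$. Next let $y$ be a difference quotient of $C$ in $K$. Then $g$ is a difference quotient of $a$ times a translate of $C_{KK}$. So $y,y_K,g$ are bounded in $\mathcal A_{\rm loc}$, uniformly in the step. The claim and Fatou's lemma on the Fourier side give $C_{TK},C_{KKK}\in\mathcal A_{\rm loc}$. With $C_{TK}$ under control, the same argument applies to difference quotients in $T$ and gives $C_{TT},C_{TKK}\in\mathcal A_{\rm loc}$.

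The corresponding derivatives of $u$ therefore have absolutely convergent Fourier series. As $\langle k\rangle^2\le1+|k_1|+k_2^2$, this proves the lemma. ∎

*Proof of Theorem 2.3.* For the upper bound take $n=w^{-6/11}$, $R=n^{4/3}$ and $I=\{k:W(k)\le R\}$. Every $k\in I$ satisfies $|k_1|\le\sqrt R$ and $(1+|k_1|)k_2^2\le R$. Hence
$$\#I\le\sum_{|k_1|\le\sqrt R}\Big(1+2\sqrt{R/(1+|k_1|)}\Big)\lesssim R^{3/4}=n .$$
Lemma 5.1 gives $\sum_{k\notin I}|\hat u(k)|\lesssim1/R=w\sqrt n$ and $\sum_k\langle k\rangle^2|\hat u(k)|<\infty$. So Proposition 3.2 applies, with smoothness $3/4$.

For the lower bound take the surface (7) with $\alpha=7/2$, for which $N_\alpha(\delta,w)\ge w^{-6/11}$. It remains to check that this surface is of Barron type. Since $\|\partial_T^i\partial_K^ju_m\|_{L^2}\lesssim\epsilon_mh^{-2i-j}$, we have $\|(1+h\langle\omega\rangle)^6\hat u_m\|_{L^2}\lesssim\epsilon_m$. The Cauchy–Schwarz inequality gives
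$$\int\langle\omega\rangle^4|\hat u_m|\,d\omega\lesssim\epsilon_mh^{-4}\big\|(1+h\langle\omega\rangle)^{-2}\big\|_{L^2}\lesssim\epsilon_mh^{-11/2}=\kappa m^{-2}.$$
Put $U=\sum_mu_m$. Then $U_T/B_T$ and $U_{KK}/B_{KK}$ have norm $O(\kappa)$ in the Banach algebra with norm $\int(1+|\omega|)|\hat f|\,d\omega$. For small $\kappa$, expanding
$$\sigma_C=\sigma_0\,(1+U_T/B_T)^{1/2}(1+U_{KK}/B_{KK})^{-1/2}$$
in power series shows that $\sigma_C-\sigma_0$ belongs to this algebra. ∎

## 6 Possible modifications

The proof of Theorem 2.2 uses only two properties of the models: they produce call surfaces, and they obey the covering bound (8). It therefore applies to any fixed scheme that encodes arbitrage-free models by $b$ bits, with $b$ in place of $PD^2$. This covers floating-point weights with any architecture and any number of factors, degenerate or not.

A Gaussian prior, as in [4], does not bound the weights. Suppose that a distribution of models has average price error at most $\delta$ and gives mass at least $1-\delta$ to $\mathcal N(P,D)$. Call prices lie in $[0,1]$, so conditioning on that class yields a $(2\delta,1)$-calibration. Theorem 2.2 then applies.

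## 7 Conclusion

For call prices on a compact window and the networks of Section 2, averaging improves the worst-case size exponent at every positive smoothness. From smoothness $3/2$ on, and for surfaces of Barron type, polylogarithmic size suffices. Below $3/2$, the absence of arbitrage in each component imposes a polynomial cost that no choice of prior or sampler avoids. We leave open whether one hidden layer attains the same rates, and what averaging gains for path-dependent payoffs.

## Appendix A. Details on the networks

We use Dupire's theorem in the following form ([8], with [10, Chapters 1 and 2] for densities and uniqueness). Suppose that $\sigma(t,e^x)$ is Lipschitz, bounded and bounded away from zero on $[0,\bar T]\times\mathbb R$. Then the call surface of $dS=\sigma(t,S)S\,dW$, $S_0=1$, is the unique bounded classical solution of
$$c_T=\tfrac12\sigma^2K^2c_{KK},\qquad c(0,K)=(1-K)^+.$$

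**Lemma A.1.** *In the setting of Section 3 there is $\epsilon_0>0$ such that the following holds for small $\delta$. Let $q$ be a sum of $M\in[1,\delta^{-3}]$ terms $a\cos(k\cdot x+\varphi)$ with $|a|,\langle k\rangle\le1/\delta$, and let $\|q-u\|_*\le\epsilon_0$ on $Q_1$. Then some local volatility model $\theta\in\mathcal N(P,D)$, with $P\lesssim M\ell^3$ and $D\lesssim\ell^3$, satisfies $\|C^\theta-B-q\|_Q\le\delta/2$.*

*Proof.* Fix a product $\chi_1$ of two $C^3$ splines that is supported in the interior of $Q_1$ and equals one on $Q$ and on the support of $u$. Put
$$c=B+\chi_1q=B+u+\chi_1(q-u).$$
By (3), if $\epsilon_0$ is small, then $c_T$ and $c_{KK}$ lie between fixed positive constants on $Q_1\cap\{T\le\bar T\}$. Up to time $\bar T$, the function $\sigma_c$ thus lies between positive constants, equals $\sigma_0$ off the support of $\chi_1$, and has Lipschitz constant $\delta^{-O(1)}$. By Dupire's theorem it generates the surface $c$. By Lemma B.1, it suffices to approximate $\sigma_c$ within $1/R$ on $[0,\bar T]\times[0,R]$, for some $R=\delta^{-O(1)}$.

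We first compute $\sigma_c$ exactly by a circuit. Its gates are affine functions of two inputs, products, the modulus, and the functions $\exp,\log,\cos,\sqrt{\cdot}$ and $1/x$ on fixed compact intervals on which they are analytic. The steps are as follows.

1. Clip the input to $Q_1$, using the modulus. This does not change $\sigma_c$.
2. Compute $B_T$, $B_{KK}$, $\chi_1$ and the required derivatives of $\chi_1$. This takes $O(1)$ gates.
3. Compute each cosine in $q$ and in its derivatives. One obtains $\cos y$ from $\cos(2^{-j}y)$ by $j=O(\ell)$ iterations of $z\mapsto2z^2-1$.
4. Sum along binary trees, form the Dupire quotient and take its square root.

The circuit has $O(\ell)$ layers of $O(M)$ gates. Its constants and intermediate values are at most $\delta^{-O(1)}$, and so are the Lipschitz constants of the gates near their exact inputs. An error $\eta=\exp(-A\ell^2)$ per gate, with $A$ large, thus gives a total error below $1/R$.

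Each gate can be realized within $\eta$ by a tanh network of bounded width, depth $O(\ell^2)$ and weights $\exp(O(\ell^2))$. For the identity and the square, use
$$\frac{\tanh(\tau x)}{\tau}=x+O(\tau^2|x|^3),\qquad\frac{\tanh(1+\tau x)-2\tanh1+\tanh(1-\tau x)}{\tau^2\tanh''(1)}=x^2+O(\tau^2x^4).$$
Products follow by polarization, and $x\tanh(x/\tau)$ is within $\tau$ of $|x|$. An analytic gate is within $\eta/2$ of a polynomial of degree $d=O(\ell^2)$ with coefficients $e^{O(d)}$. Horner's scheme evaluates this polynomial with $d$ products and amplifies errors by at most $e^{O(d)}$.

Pad the gate networks to equal depth and compose them. This gives depth $O(\ell^3)$ and $O(M\ell^3)$ non-zero weights, each of size $\exp(O(\ell^2))$. ∎

## Appendix B. Stability of prices

Gronwall's lemma would give constants exponential in the Lipschitz constants of the networks. We avoid this by a controlled coupling for the factor, as in Kulik and Scheutzow [14], and an $L^1$ estimate of Yamada–Watanabe type [18] for the price. Here $\bar T$ is any fixed horizon beyond $Q$.

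**Lemma B.1.** *There is $A=A(Q,\bar T)$ with the following property. Let $L\ge1$, $0<\epsilon\le1/2$ and $R=(L/\epsilon)^A$. Consider two models (2) with bounded Lipschitz coefficients, and mark the second by tildes. Assume that*

- *$V_0$ and the coefficients of the first model are bounded by $L$, and these coefficients are $L$-Lipschitz in space;*
- *$\tilde\sigma^V\ge1/L$;*
- *the values of $V_0$, the values of $\rho$, and the coefficients on $[0,\bar T]\times[0,R]\times[-R,R]$ differ by at most $1/R$.*

*Then the two call surfaces differ by at most $\epsilon$ on $Q$.*

*Proof.* Put $\eta=1/R$ and take $H\in(L,R-1]$. The letter $F$ denotes varying bounds that are polynomial in $L$ and $H$.

Write $W^1=\rho W^2+\sqrt{1-\rho^2}\,W^\perp$. Let $(\hat S,\hat V)$ solve the second model driven by $W^\perp$ and
$$\hat W^2=W^2+\int_0^{\cdot\wedge\tau}z_t\,dt,\qquad z=\frac{(L^2+L+1)\Delta}{\tilde\sigma^V(t,\hat V)},\qquad\Delta=V-\hat V .$$
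Here $\tau$ is the first time at which $\max(S,\hat S,|V|)\ge H$ or $|\Delta|\ge1$, capped at $\bar T$. Before $\tau$, the drift of $\Delta^2$ is at most
$$2|\Delta|(L|\Delta|+\eta)-2(L^2+L+1)\Delta^2+2L^2\Delta^2+2\eta^2\le-\Delta^2+3\eta^2 .$$
Hence
$$\mathbb E\Delta_\tau^2+\mathbb E\int_0^\tau(\Delta^2+z^2)\,dt\le F\eta^2. \tag{12}$$
The control $z$ is bounded up to $\tau$. By Girsanov's theorem and Pinsker's inequality, the law of $(\hat S,\hat V)$ is within $F\eta$ of the law of the second model in total variation.

Before $\tau$, the drift of $Y=S-\hat S$ has modulus at most $F|z|$. Its quadratic variation has rate at most $F(Y^2+\Delta^2+\eta)$. The function $\psi(y)=\sqrt{\eta+y^2}$ satisfies $|\psi'|\le1$, $\psi''\le\eta^{-1/2}$ and $y^2\psi''\le\eta^{1/2}$. Itô's formula and (12) give
$$\mathbb E|Y_{T\wedge\tau}|\le F\sqrt\eta,\qquad T\le\bar T.$$

The maximal inequality for the two price martingales, the total variation bound, the estimate $\mathbb E\sup_t|V_t|\lesssim L$ and (12) give
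$$\mathbb P(\tau<\bar T)\le O(L/H)+F\eta .$$
Put payoffs with strikes in $Q$ are bounded and $1$-Lipschitz. Their prices therefore differ by at most $O(L/H)+F\sqrt\eta$, and so do call prices, by parity. Take $H$ to be a large multiple of $L/\epsilon$, and then take $A$ large. ∎

**Lemma B.2.** *For $0<\epsilon\le1/2$, the set $\{C^\theta:\theta\in\mathcal N(P,D)\}$ contains an $\epsilon$-net for $\|\cdot\|_Q$ whose cardinality has logarithm $O(PD^2\log(P/\epsilon))$.*

*Proof.* A neuron without non-zero incoming parameters outputs zero, so we may assume that every hidden layer has $P$ neurons. There are $\exp(O(P\log(2PD)))$ choices for the depths and for the positions of the non-zero parameters. Fix one of them.

With $L=(2Pe^D)^D$, all networks are bounded by $L$ and are $L$-Lipschitz. Changing every parameter by at most $\eta$ changes them by at most $\eta(R+\bar T)L^{O(1)}$ on the box of Lemma B.1. Divide the range of the at most $P+2$ parameters, including $V_0$ and $\rho$, into cubes of side $(\epsilon/L)^{A'}$ with $A'$ large. Choose one model of $\mathcal N(P,D)$ from each cube that contains one. By Lemma B.1 their surfaces form an $\epsilon$-net. The logarithm of their number is $O(P\log(L/\epsilon))=O(PD^2\log(P/\epsilon))$. ∎
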